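# A Short Proof of the Optimal-Prize Theorem for Heterogeneous All-Pay Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Kanhere, Das and Tan gave formulas for the profit-maximizing prizes in an all-pay contest among heterogeneous agents with private types. Their proof uses a lemma on the existence, uniqueness and shape of asymmetric equilibria, followed by the envelope theorem. We give a short proof that needs neither. Each type considers one deviation: copying a slightly weaker type, chosen by rescaling quantiles. Averaging this deviation bounds the profit of every pure-strategy equilibrium of every prize tuple. The proposed prizes have an equilibrium that attains the bound, and optimal efforts and prizes are unique almost everywhere. We assume only the original model and what its formulas presuppose: the prescribed efforts exist, are bounded and strictly increasing, and can win. We also show that the theorem cannot hold without these conditions.

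## I. Introduction

A crowdsourcer who runs a contest collects the work of all participants and rewards only the best. When the participants' abilities follow different distributions, the equilibria of the contest are hard to describe. Choosing the best prizes looks harder still, since each choice creates a new asymmetric game.

Luo, Kanhere, Das and Tan [1, Theorem 1] solved this problem for prizes that may depend on the winner's identity and effort. They begin with the assertion that the contest has a unique, strictly monotone equilibrium with a common bid support, whose proof is deferred to a separate appendix. They then invert the strategies, apply the envelope theorem, integrate by parts and maximize pointwise.

Our **first contribution** is a proof that never characterizes the equilibria of competing prize tuples. It uses two facts about them: bidding zero is free, and a stronger type can copy a weaker one. A linear change of variable and Fatou's lemma turn these facts into a sharp bound on profit. We then check directly that the proposed prizes induce the proposed efforts, a step that [1] asserts without verification.

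Our **second contribution** is to determine the scope of the theorem. Its formulas invert the prescribed efforts and divide by winning probabilities. We state the conditions behind these operations (Definition 2) and show that the original conclusion implies them. The proof therefore covers every instance in which that conclusion is true.

Section II discusses earlier work and Section III gives the model. Section IV contains the proof, Section V gives examples, and Section VI concludes.

## II. Related Work

### A. Contests and screening

The model and the formulas come from [1]. There is also a journal version [2]; our comparisons refer to the text of [1]. Effort-dependent rewards in symmetric all-pay auctions were studied earlier by Kaplan et al. [3].

For a single agent, the problem is one of nonlinear pricing, as in Mussa and Rosen [4] and Maskin and Riley [5]. The integrand of the optimal profit is a virtual surplus in the sense of Myerson [6]. The shortest earlier route we know imports this theory: obtain the utility of an arbitrary equilibrium from the envelope theorem [7], then integrate by parts. Augias [8] gives a recent account, including the ironing needed when the pointwise maximizer is not monotone. Our pointwise maximization, and our verification of the candidate in Step 2, are the standard ones from this literature.

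### B. Bounds from incentive constraints

Bounding revenue by adding up selected incentive constraints is weak duality. Cai, Devanur and Weinberg [9] recover Myerson's bound this way for discrete types. Bergemann, Brooks and Morris [10] bound first-price revenue using a one-parameter family of deviations. Transport arguments for continuous types, such as [11], add up constraints after first rewriting revenue through integration by parts.

Lemma 1 below belongs to this tradition, and its conclusion is one half of the classical formula for information rent. Its proof combines quantiles, as in Bulow and Roberts [12], with the use of Fatou's lemma in the textbook proof that $\int_a^b U'\le U(b)-U(a)$ for increasing $U$. We have not seen this combination elsewhere. It reaches the expected rent in one step, without establishing any continuity, differentiability or integral formula for equilibrium utility.

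## III. The Model

There are $n\ge2$ agents with independent private types $v_i\in[\underline v,\bar v]$, where $\underline v\ge0$. The c.d.f. $F_i$ of $v_i$ has a continuous positive density $f_i$ on $\Theta:=(\underline v,\bar v)$. It has no atoms, except possibly at type $0$, as in the case study of [1]. We write
$$\eta_i:=\frac{1-F_i}{f_i}.$$
Integrals without limits are over $\Theta$.

The principal announces a *prize tuple* $\langle Z_1,\dots,Z_n\rangle$ of nonnegative measurable functions. Each agent then chooses an effort, or bid, $b\ge0$. The highest bid wins, with ties broken by any fixed rule based on the bids. Agent $i$ of type $v$ pays $p(b,v)$ in any event, and gains $h(v)Z_i(b)$ if he wins.

The assumptions on $h$ and $p$ are those of [1]. We have $h(0)=0$ and $h'>0$. The function $p$ is twice continuously differentiable, with
$$p(0,v)=0,\qquad p'_b>0\ \ (b>0),\qquad p'_v\le0,\qquad p''_{bb}>0,\qquad p'''_{bbv}\le0 .$$

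The principal has type $\lambda>0$, and we put $\mu:=h(\lambda)$. If the strategies are $\beta_1,\dots,\beta_n$ and $k$ denotes the winner, the profit is
$$\pi=\mathbb E\sum_i\beta_i(v_i)-\mu\,\mathbb E\,Z_k(\beta_k(v_k)). \tag{1}$$
We consider only finite expected payouts, since otherwise (1) is $-\infty$ or undefined.

Type $0$ does not value prizes, so its only best response is to bid $0$. For $v>0$ we divide payoffs by $h(v)$ and set
$$\hat p:=\frac ph,\qquad g:=-\hat p'_v=\frac{h'}{h^2}\,p+\frac1h\,(-p'_v). \tag{2}$$
As functions of $b$, both $p$ and $-p'_v$ are nonnegative, convex and zero at $0$, hence nondecreasing. Moreover $p$ is strictly increasing. Thus **$g(\cdot,v)$ is convex, strictly increasing and zero at $0$.**

## IV. Analysis

We bound the agents' expected utility from below (Lemma 1) and deduce the optimal prizes (Theorem 1). Section IV-C records consequences and scope, and is not needed for the proof.

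### A. Equilibrium utility

**Definition 1 (Equilibrium).** An equilibrium is a profile of measurable strategies $\beta_i:[\underline v,\bar v]\to[0,\infty)$ in which every type of every agent plays a best response.

Fix any prize tuple, any equilibrium and one agent, whose index we drop. By independence, his probability $q(b)$ of winning with bid $b$ does not depend on his type. His normalized utility is
$$U(v):=q(\beta(v))\,Z(\beta(v))-\hat p(\beta(v),v). \tag{3}$$
Since he can bid zero, $U\ge0$. Since type $w$ can copy type $v$,
$$U(w)\ \ge\ U(v)+\hat p(\beta(v),v)-\hat p(\beta(v),w). \tag{4}$$

**Lemma 1 (One deviation).** *Let $U,\beta:\Theta\to[0,\infty)$ be measurable and satisfy (4) for almost every $v$ and all $w>v$ in $\Theta$. Then*
$$\int U\,dF\ \ge\ \int \eta(v)\,g(\beta(v),v)\,dF. \tag{5}$$

*Proof.* We may assume that the left side is finite. For $0<r<1$, define the type $w_r(v)>v$ by
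$$1-F(w_r(v))=r\,(1-F(v)).$$
In the coordinate $s=1-F(v)$, the measure $dF$ is Lebesgue measure on an interval $(0,a)$, and $w_r$ is the map $s\mapsto rs$. As $U\ge0$, it follows that
$$\int U(w_r(v))\,dF\le \frac1r\int U\,dF .$$
Put $w=w_r(v)$ in (4), integrate, subtract $\int U\,dF$ and divide by $1-r$:
$$\frac1r\int U\,dF\ \ge\ \int\frac{\hat p(\beta(v),v)-\hat p(\beta(v),w_r(v))}{1-r}\,dF .$$
The integrand is nonnegative because $g\ge0$. As $r\uparrow1$, we have $(w_r(v)-v)/(1-r)\to\eta(v)$, so the integrand tends to $\eta(v)g(\beta(v),v)$. Fatou's lemma gives (5). ∎

### B. Optimal prize tuple

The effort $b_i(v)$ prescribed in [1] is the root $b$ of
$$\hat p'_b(b,v)=\frac1{h(\lambda)}+\hat p''_{bv}(b,v)\,\frac{1-F_i(v)}{f_i(v)}. \tag{6}$$
We write its inverse as $v_i(b):=\sup\{v\in\Theta:b_i(v)\le b\}$, with $\sup\emptyset=\underline v$.

**Definition 2 (Well-posedness).** The prescription is *well posed* if, for every $i$:

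- equation (6) has a root $b_i(v)\ge0$ for each $v\in\Theta$, and $b_i$ is bounded and strictly increasing;
- $Q_i(b):=\prod_{j\ne i}F_j(v_j(b))$ is positive for every $b\in b_i(\Theta)$.

At the endpoints we then set $b_i(\underline v):=0$ and $b_i(\bar v):=\sup_\Theta b_i$.

In [1] the efforts are taken to increase strictly over a common range $[0,\bar b]$, which is a special case.

**Theorem 1 (Luo, Kanhere, Das and Tan).** *Suppose the prescription is well posed. For $b\in b_i((\underline v,\bar v])$ let*
$$Z_i^*(b)=\frac{\hat p(b,v_i(b))-\int_0^b\hat p'_v(x,v_i(x))\,dv_i(x)}{\prod_{j\ne i}F_j(v_j(b))}, \tag{7}$$
*and let $Z_i^*(b)=0$ at all other bids. Under these prizes, $(b_1,\dots,b_n)$ is an equilibrium with profit*
$$\pi^*=\sum_i\int\Big[b_i(v)-h(\lambda)\hat p(b_i(v),v)+h(\lambda)\hat p'_v(b_i(v),v)\frac{1-F_i}{f_i}\Big]dF_i . \tag{8}$$
*No equilibrium of any prize tuple earns more. Any that earns $\pi^*$ has, for almost every $v\in\Theta$, the efforts $b_i(v)$ and the prizes $Z_i^*(b_i(v))$.*

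*Proof.* Define
$$I_i(b,v):=b-\mu\,\hat p(b,v)-\mu\,\eta_i(v)\,g(b,v).$$
This function is strictly concave in $b$, and (6) says that its derivative in $b$ vanishes. Hence $b_i(v)$ is its unique maximizer. Formula (8) reads $\pi^*=\sum_i\int I_i(b_i(v),v)\,dF_i$.

*Step 1: the upper bound.* Take any prize tuple and any equilibrium. By (3), the expected prize of type $v$ of agent $i$ is $\hat p(\beta_i(v),v)+U_i(v)$. An atom at type $0$ supplies no effort and cannot add to profit. Therefore Lemma 1 gives
$$\pi\ \le\ \sum_i\int\big[\beta_i-\mu\hat p(\beta_i,v)-\mu U_i\big]dF_i\ \le\ \sum_i\int I_i(\beta_i(v),v)\,dF_i\ \le\ \pi^*. \tag{9}$$

*Step 2: attainment.* Let
$$W_i(v):=\int_{\underline v}^v g(b_i(t),t)\,dt .$$
By Tonelli's theorem,
$$\int W_i\,dF_i=\int (1-F_i(t))\,g(b_i(t),t)\,dt=\int\eta_i\,g(b_i(v),v)\,dF_i. \tag{10}$$
This is finite, because $I_i(b_i(v),v)\ge I_i(0,v)=0$ gives $\mu(\hat p+\eta_i g)\le b_i(\bar v)$ along $b_i$. So the increasing function $W_i$ is finite on $\Theta$. It is also finite at $\bar v$, since $g(b_i(t),t)\le g(b_i(\bar v),t)$.

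Suppose the rivals follow the strategies $b_j$. A positive bid $b$ then ties with probability zero and wins with probability $Q_i(b)$. Substituting $x=b_i(t)$ in (7) shows that the bid $b_i(v)$, for $v>\underline v$, earns the expected prize
$$\hat p(b_i(v),v)+W_i(v). \tag{11}$$
A type $w>0$ who makes this bid therefore gets¹
$$W_i(v)+\int_v^w g(b_i(v),t)\,dt\ \le\ W_i(v)+\int_v^w g(b_i(t),t)\,dt\ =\ W_i(w). \tag{12}$$
The inequality holds for either order of $v$ and $w$, because $b_i$ and $g(\cdot,t)$ are increasing. Every other bid earns no prize, and so yields at most $0\le W_i(w)$. The bid $b_i(w)$ yields exactly $W_i(w)$. Thus we have an equilibrium, and its profit is $\pi^*$ by (10) and (11).

*Step 3: uniqueness.* Suppose equality holds throughout (9). Then $\beta_i=b_i$ almost everywhere, and (5) is tight. By (10), $\int U_i\,dF_i=\int W_i\,dF_i$.

Both $U_i$ and $W_i$ satisfy the hypothesis of Lemma 1 with $\beta=b_i$, so their minimum does too. Hence
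$$\int\min(U_i,W_i)\,dF_i\ \ge\ \int W_i\,dF_i=\int U_i\,dF_i ,$$
which forces $U_i=W_i$ almost everywhere. The rivals' bids are distributed as in Step 2, so positive bids win with probability $Q_i$. Comparing (3) with (11) gives $Z_i(b_i(v))=Z_i^*(b_i(v))$ for almost every $v$. ∎

¹ We use $\hat p(b,v)-\hat p(b,w)=\int_v^w g(b,t)\,dt$. This does not require $h'$ to be continuous: a monotone, everywhere differentiable function on a compact interval is the integral of its derivative [13, Theorem 7.21].

**Remark.** Whether a given prize tuple has only one equilibrium is a separate question [1, Lemma 1], which we neither use nor settle. Whenever the equilibrium under (7) is unique, it is the one in Step 2.

### C. Qualitative properties

Two further properties stated in [1] can be read off in the well-posed case. Equation (6) contains no $F_j$ with $j\ne i$, which is *strategy autonomy*. A type $v>\underline v$ has utility $h(v)W_i(v)>0$, which is *strict individual rationality*.

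The original theorem asserts that the roots of (6) are equilibrium efforts and have inverses. That assertion already implies Definition 2.

**Proposition 1 (Necessity of well-posedness).** *Suppose that some prize tuple has an equilibrium whose strategies solve (6) on $\Theta$ and are one-to-one there. Then the prescription is well posed.*

*Proof.* For types $0<v<w$, add (4) to the same inequality with $v$ and $w$ exchanged:
$$\int_v^w\big[g(\beta_i(w),t)-g(\beta_i(v),t)\big]dt\ge0 .$$
Since $g(\cdot,t)$ is strictly increasing, $\beta_i(v)\le\beta_i(w)$. This holds in every equilibrium.

Hence $b_i=\beta_i$ is strictly increasing on $\Theta$ and bounded by $\beta_i(\bar v)$. It is positive there because $\Theta$ is open. If $Q_i(b_i(v))$ were zero, type $v$ would pay a positive cost with no chance of winning, and would prefer to bid zero. ∎

## V. Case Study

Take $h(v)=v$ and $p(b,v)=b^2$, as in [1]. Then $g=b^2/v^2$, and (6) gives
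$$b_i(v)=\frac{v^2}{2\lambda\,(v+\eta_i(v))}.$$

### A. A well-posed instance

The example in [1] has $F_1(v)=v$ and $F_2(v)=(1+v)/2$ on $[0,1]$. Both agents have $\eta_i=1-v$, so $b_i=v^2/(2\lambda)$ and $W_i=v^3/(12\lambda^2)$. The expected prize (11) is $v^3/(3\lambda^2)$. Dividing by the rival's c.d.f. at $v=\sqrt{2\lambda b}$ gives, for $0<b\le1/(2\lambda)$,
$$Z_1^*(b)=\frac{2(2\lambda b)^{3/2}}{3\lambda^2(1+\sqrt{2\lambda b})},\qquad Z_2^*(b)=\frac{2b}{3\lambda}.$$
The integrand of (8) is $v^2/(4\lambda)$, so $\pi^*=1/(8\lambda)$. These values agree with [1].

### B. Two ill-posed instances

The assumptions of Section III alone do not imply well-posedness.

*1) The prescribed effort can decrease.* On $[0,1]$, let $f_1(v)=0.01+11.88\,(v-\tfrac12)^2$. Then $\eta_1(\tfrac14)\le\tfrac43$ and $\eta_1(\tfrac12)=50$. Therefore
$$b_1(\tfrac14)\ge\frac{3}{152\lambda}>\frac1{404\lambda}=b_1(\tfrac12).$$
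Equilibrium strategies are nondecreasing, so no prize tuple induces this effort.

*2) The prescribed effort can be sure to lose.* On $[1,2]$, let $F_1(v)=v-1$ and $F_2(v)=1-(2-v)^2$. On $\Theta$,
$$b_1(v)=\frac{v^2}{4\lambda},\qquad b_2(v)=\frac{v^2}{\lambda(v+2)}>\frac1{3\lambda}.$$
Agent 1's types in $(1,2/\sqrt3)$ are asked for positive effort but win with probability zero. Again no prize tuple induces these efforts.

## VI. Conclusion

Whenever its formulas are well posed, the optimal-prize theorem of [1] follows from one averaged deviation, concavity, and a direct check of the candidate. The same deviation gives uniqueness of the optimal prizes almost everywhere. Neither the equilibrium theory of asymmetric contests nor the envelope theorem is needed.
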